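# Zero-Lag Gamma Correlations Select Parallel and Cocircular Edges in a Linear Neural Field Model of Primary Visual Cortex

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairs of cells that are correlated at zero time lag are determined for a stable linear neural field model of primary visual cortex. Excitation and inhibition travel at different speeds in the model, and patchy connections have a Gaussian envelope that is elongated along the orientation preference (OP). When every OP is present at every position, and gain and input are uniform, the cross-correlation of two cells is proved to be even if and only if their preferred edges are parallel or tangent to a common circle. This holds at every stable coupling strength, even for reciprocal connections, and persists up to a small error on fine OP maps. Near a nondegenerate long-wavelength gamma instability, the displacement of the correlation peak of distant cells is found explicitly. For nonreciprocal connections, lines and circles are the only smooth contours that can be held at zero lag by any stimulus acting through local gain and spatially uncorrelated input.

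## 1. Introduction

Cells in the primary visual cortex (V1) respond best to edges with a particular position and orientation. A hypercolumn contains all orientation preferences (OPs) for one small part of the visual field. Hypercolumns are joined by patchy lateral connections, which favor cells of similar OP and reach furthest along the axis of that OP (Bosking et al., 1997).

Separated sites in V1 show gamma oscillations (30–70 Hz) whose cross-correlation often peaks at zero lag, although signals take milliseconds to pass between them (Gray et al., 1989; Engel et al., 1990). This underlies the disputed proposal that synchrony binds edges into objects (see Shadlen and Movshon, 1999). To assess the proposal, one needs to know which arrangements of edges the cortex can hold at zero lag and which it cannot.

Robinson (2006, 2007) obtained gamma correlations from neural field theory with patchy propagators. Liu, Sanz-Leon, and Robinson (2018) added an OP-dependent envelope in two dimensions and, using a resonance approximation, found zero-lag peaks numerically for selected configurations. Other work has identified network motifs that promote zero lag (Vicente et al., 2008; Gollo et al., 2014), or has obtained contour synchrony from connections designed to follow smooth curves (Li, 1998; Yen and Finkel, 1998). These studies do not characterize the zero-lag pairs. The closest exact result known to us concerns time-reversible waves with constant damping and white noise, for which *every* pair has an even correlation (Colin de Verdière, 2006).

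In this paper we show that a delayed field with elongated connections is selective. Its zero-lag pairs are exactly those that satisfy one of two classical grouping rules, parallelism or cocircularity (Parent and Zucker, 1989; Sigman et al., 2001). That these pairs have zero lag follows from the Euclidean symmetry of Bressloff et al. (2001). The main work is to exclude all other pairs without assuming weak coupling.

Section 2 describes the model, and Sec. 3 proves the zero-lag law for an ideal cortex with uniform input. Section 4 transfers it to fine OP maps, and Sec. 5 locates the correlation peak near a gamma instability. Section 6 treats stimuli and cell assemblies. Experiments are considered in Sec. 7, and the results are summarized in Sec. 8.

## 2. Theory

### 2.1 Neural Field Model

We identify cortical and visual coordinates. A *cell* is a point $p=(x,\theta)$ of $\mathcal F=\mathbb R^2\times\mathbb P$, where $\theta\in\mathbb P=\mathbb R/\pi\mathbb Z$ is its OP. Cells are distributed according to a measure $\mu$. A measurable OP map $\Theta$ gives $\mu_\Theta=dx\,\delta_{\Theta(x)}(d\theta)$. The *ideal cortex*, with every OP at every position, has $\mu_0=dx\,d\theta/\pi$.

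Let $p=(x,\theta_1)$ and $q=(y,\theta_2)$ be a distance $d=|x-y|$ apart, and let $\varphi$ be the direction of the line joining them. We write
$$\psi_j=\theta_j-\varphi,\qquad \chi_j=\cos2\psi_j,\qquad \theta_{12}=\theta_1-\theta_2 .$$
The patchy and local connections to $p$ from $q$ have strengths
$$w(p,q)=G_mf(\theta_{12})\exp\{-ad^2+bd^2[(1-s)\chi_1+s\chi_2]\},\tag{1}$$
$$h(p,q)=G_if_i(\theta_{12})\exp(-d^2/2r_i^2).\tag{2}$$
Here $a>b>0$, $G_m>0$, $r_i>0$, and $0\le s\le1$. The gain $G_i$ is any real number, and is negative for inhibition. The functions $f$ and $f_i$ are smooth, real, and even, with $f>0$. Since $d^2\chi_j$ is a quadratic form in $x-y$, both kernels are smooth.

For $s=1$, the envelope in Eq. (1) is the elliptic Gaussian of Liu et al. (2018), with $4a=\sigma_y^{-2}+\sigma_x^{-2}$ and $4b=\sigma_y^{-2}-\sigma_x^{-2}$. For $s=1/2$ the connections are reciprocal. The factor $f$ replaces their fixed cosine modulation and produces patches that follow the OP map.

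We describe propagation by explicit delays, in place of damped-wave propagators. The loop kernel is
$$X(p,q,\omega)=L(\omega)\left[w(p,q)e^{i\omega d/v}+h(p,q)e^{i\omega d/v_i}\right],\qquad L(\omega)=\frac{e^{i\omega t_0}}{(1-i\omega/\alpha)(1-i\omega/\beta)}.\tag{3}$$
The synaptodendritic rates $\alpha,\beta$ are positive. The speeds satisfy $0<v<\infty$, $0<v_i\le\infty$, and $v_i\ne v$. The latency satisfies $t_0\ge0$, with $t_0>0$ if $v_i=\infty$. These assumptions hold throughout.

Linear perturbations of the firing rate obey
$$Q(p,\omega)=\rho(p)\int X(p,q,\omega)Q(q,\omega)\,d\mu(q)+\Xi(p,\omega).\tag{4}$$
The input $\Xi$ is uncorrelated between cells and has power $I(p)N(\omega)$. The spectrum $N\ge0$ is bounded and even, and is positive on a compact frequency interval $B$ of positive length, such as the gamma band. A *stimulus* is a choice of bounded positive Borel functions $\rho$ and $I$. It is *uniform* if $\rho=I=1$.

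### 2.2 Transfer Function

Write $X_\rho(p,q)=\rho(p)X(p,q)$. The field is *stable* if the transfer function $T=(1-X_\rho)^{-1}$ exists as a bounded operator on $L^2(\mu)$ whenever $\operatorname{Im}\omega\ge0$.

In this half plane, $X$ and its derivatives in the OPs are $O(|L|e^{-cd^2})$ for some $c>0$. The spatial marginal of $\mu$ is Lebesgue measure, so Schur's test gives $\|X\|=O(|L|)$. Hence $T$ is uniformly bounded there. The Gaussian decay also makes $X$ holomorphic for $\operatorname{Im}\omega>-\min(\alpha,\beta)$, so $T$ is holomorphic near the real axis.

The operator $R=T-1$ has the pointwise kernel
$$R(p,q)=X_\rho(p,q)+\int X_\rho(p,r)\,[TX_\rho(\cdot,q)](r)\,d\mu(r).\tag{5}$$
Its rows are $R(p,\cdot)=T^{\mathsf t}X_\rho(p,\cdot)$, where $\mathsf t$ denotes the transpose. The rows and columns of $X$ have $L^2$ norm $O(\omega^{-2})$ as $\omega\to+\infty$. Thus
$$R(p,q)=X_\rho(p,q)+O(\omega^{-4}),\qquad \|R(p,\cdot)-X_\rho(p,\cdot)\|_{L^2(\mu)}=O(\omega^{-4}).\tag{6}$$

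## 3. Correlation Functions

### 3.1 Cross-Spectrum

The spectral density of $Q$ is $N\,TIT^*$, as usual in linear response theory (e.g., Trousdale et al., 2012). For $d>0$, the correlation function is therefore
$$C(p,q,\tau)=\langle Q(p,t+\tau)Q(q,t)\rangle=\int N(\omega)S(p,q,\omega)e^{-i\omega\tau}\frac{d\omega}{2\pi},$$
$$S(p,q)=R(p,q)I(q)+I(p)\overline{R(q,p)}+\int R(p,r)I(r)\overline{R(q,r)}\,d\mu(r).\tag{7}$$
Exchanging $p$ and $q$ conjugates $S$, as does reversing $\omega$. Since $\overline{R(\omega)}=R(-\omega)$ for real $\omega$, the quadrature spectrum $Y=\operatorname{Im}S$ is real analytic in $\omega$.

We say that $p$ and $q$ have *zero lag* if $C(p,q,\tau)$ is even in $\tau$. By analyticity, this is equivalent both to $Y=0$ on $B$ and to $Y\equiv0$. The definition allows a central trough as well as a central peak. Section 5 distinguishes the two near onset.

For a uniform stimulus, $\theta_1$ and $\theta_2$ enter Eqs (5) and (7) only through the outermost factors $X$. Hence Eq. (6) also holds for derivatives in the OPs. Moreover $S$, as an element of $C^2(\mathbb P^2)$, is continuous in $(x,y,\omega)$ and analytic in $\omega$.

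### 3.2 Geometry of a Pair

Two cells are *parallel* if $\psi_1=\psi_2$ in $\mathbb P$. They are *cocircular* if $\psi_1=-\psi_2$, which means that their edges are tangent to one circle or line. These two cases make up the zero set of
$$\Delta=\chi_1-\chi_2=-2\sin(\psi_1+\psi_2)\sin(\psi_1-\psi_2).\tag{8}$$

**Lemma 1.** *If $F\in C^2(\mathbb P^2)$ vanishes where $\Delta=0$, then $F/\Delta$ extends continuously to $\mathbb P^2$, and $\sup|F/\Delta|$ is at most a universal constant times $\|F\|_{C^2}$.*

*Proof.* Use coordinates $y_\pm=\psi_1\pm\psi_2-m_\pm\pi$, with integers $m_\pm$, on the squares $|y_\pm|\le2\pi/3$. The interiors of these squares cover $\mathbb P^2$. Since $F$ vanishes on both axes,
$$F=y_+y_-\int_0^1\!\!\int_0^1(\partial_+\partial_-F)(ty_+,t'y_-)\,dt\,dt'.$$
Finally, $\Delta=\pm2\sin y_+\sin y_-$, and $y/\sin y$ is continuous for $|y|\le2\pi/3$. ∎

### 3.3 The Zero-Lag Law

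**Theorem 1.** *Consider a stable field on the ideal cortex, with uniform stimulus and any $s\in[0,1]$. Two cells at distinct positions have zero lag if and only if they are parallel or cocircular. For any other pair, $Y$ has only finitely many zeros in $B$. Moreover, given $0<d_0<d_1$, there are $c,c'>0$ such that*
$$c|\Delta|\le\|Y(p,q,\cdot)\|_{L^2(B)}\le c'|\Delta|\qquad(d_0\le d\le d_1).\tag{9}$$

*Proof.* **(i) Symmetry.** Isometries of the plane, acting on positions and OPs together, preserve $X$ and $\mu_0$. Thus $S$ depends only on $(d,\psi_1,\psi_2,\omega)$, and is unchanged when both angles change sign. Exchanging the cells gives $Y(\psi_2,\psi_1)=-Y(\psi_1,\psi_2)$. Hence $Y=0$ when $\psi_1=\pm\psi_2$.

By Lemma 1,
$$Y=\Delta\,H(d,\psi_1,\psi_2,\omega),$$
where $H$ is continuous, and is analytic in $\omega$. It suffices to prove that $H\not\equiv0$ as a function of $\omega$ for *every* $(d,\psi_1,\psi_2)$ with $d>0$. Its zeros are then isolated, so $\|H\|_{L^2(B)}$ is positive and continuous, and compactness gives Eq. (9). We examine large $\omega$, where the shortest synaptic paths dominate at any coupling strength.

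**(ii) Nonreciprocal connections.** Let $s\ne1/2$. Since $h$ is symmetric, Eqs (6) and (7) give
$$Y=\operatorname{Im}(Le^{i\omega d/v})\,[w(p,q)-w(q,p)]+O(\omega^{-4})$$
in $C^2(\mathbb P^2)$, with
$$w(p,q)-w(q,p)=-2G_mf\,e^{-ad^2+bd^2(\chi_1+\chi_2)/2}\sinh[(s-\tfrac12)bd^2\Delta].$$
The quotient of this difference by $\Delta$ is nowhere zero. The remainder vanishes where $\Delta=0$, so by Lemma 1 it is still $O(\omega^{-4})$ after division. Also,
$$\omega^2\operatorname{Im}(Le^{i\omega d/v})=-\alpha\beta\sin[\omega(t_0+d/v)]+O(\omega^{-1}).\tag{10}$$
Thus $\omega^2H$ does not tend to zero.

**(iii) Reciprocal connections.** Let $s=1/2$. Now $X$ and $R$ are symmetric, so the first two terms of Eq. (7) have a real sum. Only common input remains:
$$Y=\operatorname{Im}\int X(p,r)\overline{X(q,r)}\,d\mu_0(r)+O(\omega^{-6}).\tag{11}$$
Write $r=(z,\zeta)$, extract the factor $|L|^2$, and expand the product using Eq. (3).

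The $hh$ term is real, because the substitution $z\mapsto x+y-z$ conjugates it.

The $wh$ term has the form $\int F(z)e^{i\omega\Psi(z)}dz$, with $F$ a Schwartz function and $\Psi=|x-z|/v-|y-z|/v_i$. Here $|\nabla\Psi|\ge|1/v-1/v_i|>0$. The field $\nabla\Psi/|\nabla\Psi|^2$ is therefore bounded, and its divergence is $O(|z-x|^{-1}+|z-y|^{-1})$, which is locally integrable. Integration by parts outside shrinking discs about $x$ and $y$ shows that the term is $O(\omega^{-1})$. The same holds for the $hw$ term.

For the $ww$ term we use stationary phase, as in the analysis of ambient noise correlations (Snieder, 2004). Put $x=(-d/2,0)$, $y=(d/2,0)$, and
$$z=\tfrac d2(\cosh u\cos t,\ \sinh u\sin t),\qquad u\ge0.$$
Then $|x-z|$ and $|y-z|$ equal $\frac d2(\cosh u\pm\cos t)$, and $dz=|x-z||y-z|\,du\,dt$. With $\lambda=\omega d/v$, the term becomes $\int_0^{2\pi}M(t)e^{i\lambda\cos t}dt$, where
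$$M(t)=\int_0^\infty\!\!\int_{\mathbb P}w(p,r)w(q,r)\,|x-z||y-z|\,\frac{d\zeta}{\pi}\,du$$
is real, smooth, and periodic. The stationary points are $t=0$ and $t=\pi$, so
$$Y=|L|^2\sqrt{2\pi/\lambda}\,\Big\{[M(0)-M(\pi)]\sin(\lambda-\pi/4)+O(\omega^{-1/2})\Big\}.\tag{12}$$
Derivatives in the OPs affect only the amplitudes, so all these estimates hold in $C^2(\mathbb P^2)$.

The stationary points correspond to the two rays that continue the segment $xy$ beyond its ends. On either ray, the distances to the nearer and further cell are $\ell=\frac d2(\cosh u-1)$ and $\ell'=\ell+d$. Put $\Sigma=\ell^2+\ell'^2$. Equation (1) gives
$$M(0)-M(\pi)=2G_m^2\int_0^\infty\ell\ell'\,e^{-a\Sigma+b\Sigma(\chi_1+\chi_2)/4}\,Z(u)\,\sinh\!\left[\tfrac b4(\ell'^2-\ell^2)\Delta\right]du,\tag{13}$$
$$Z(u)=\int_{\mathbb P}f(\psi_1-\zeta)f(\psi_2-\zeta)\,e^{(b\Sigma/2)\cos2\zeta}\,\frac{d\zeta}\pi>0 .$$
Since $\ell'>\ell$, the quotient $[M(0)-M(\pi)]/\Delta$ is strictly positive everywhere, including where $\Delta=0$. Lemma 1 and Eq. (12) now show that $\omega^{9/2}H$ does not tend to zero. ∎

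Elongation is essential. If $b$ were zero, OPs could be rotated independently of positions. Then $S$ would be an even function of $\theta_{12}$, and every pair would have zero lag.

## 4. Patchy Propagation on an Orientation Map

We say that a map $\Theta$ has *coverage error at most $\varepsilon$* if there is a measure $\Pi$ on $\mathcal F\times\mathcal F$, with marginals $\mu_\Theta$ and $\mu_0$, concentrated on pairs whose positions and OPs each differ by at most $\varepsilon$.

For example, suppose the plane is tiled by hypercolumns of diameter at most $\varepsilon$, in each of which the OP is uniformly distributed. Redistributing positions uniformly within each tile gives such a $\Pi$. The tiles and their pinwheels can be arranged irregularly.

**Theorem 2.** *Under the assumptions of Theorem 1, the field on any map with sufficiently small coverage error $\varepsilon$ is stable. Its cross-spectrum differs from that of the ideal cortex by $O(\varepsilon)$, uniformly in the map, the cells, and real $\omega$. In particular, every individual pair with $d_0\le d\le d_1$ satisfies*
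$$c|\Delta|-O(\varepsilon)\le\|Y(p,q,\cdot)\|_{L^2(B)}\le c'|\Delta|+O(\varepsilon).$$

*Proof.* We place both operators on one space, a device familiar from graph limits (Lovász, 2012). Let $V_1$ and $V_2$ be the isometries from $L^2(\mu_\Theta)$ and $L^2(\mu_0)$ into $L^2(\Pi)$ induced by the coordinate projections. The operator $X^{(j)}=V_jXV_j^*$ has kernel $X(p_j,q_j)$ at the points $(p_1,p_2)$ and $(q_1,q_2)$. It is a copy of $X$ on the range of $V_j$ and vanishes on the orthogonal complement. Stability, $R$, and $S$ can therefore all be computed in $L^2(\Pi)$.

For $\varepsilon\le1$ and $\operatorname{Im}\omega\ge0$, the mean value theorem bounds the difference of the two kernels by a constant times $\varepsilon(1+|\omega|)|L|e^{-cd^2}$. The factor $(1+|\omega|)|L|$ is bounded, so $\|X^{(1)}-X^{(2)}\|=O(\varepsilon)$ uniformly. A Neumann series gives stability on the map, and shows that the two transfer functions differ by $O(\varepsilon)$.

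For fixed $p$, the same bound shows that $X(p,r_1)$ and $X(p,r_2)$ differ by $O(\varepsilon)$ in $L^2(\Pi)$, and likewise for columns. Equations (5) and (7) complete the proof. ∎

## 5. Spatiotemporal Properties Near Gamma Onset

Theorem 1 does not locate the peak of the correlation function. We now do this for weakly damped gamma oscillations, on the ideal cortex with uniform stimulus.

### 5.1 Resonance Conditions

Let $\hat X(\mathbf k,\omega)$ be the spatial Fourier transform of $X$. It is an operator on $L^2(\mathbb P,d\theta/\pi)$ with a smooth kernel. Rotating $\mathbf k$ through an angle $\eta$ replaces each $\theta_j$ in this kernel by $\theta_j-\eta$. For $\mathbf k=(k,0)$, the operator is holomorphic in $(k^2,\omega)$ and commutes with $\theta\mapsto-\theta$. At $k=0$ its eigenfunctions are $e_j=e^{2ij\theta}$, with eigenvalues $\lambda_j(\omega)=\lambda_{-j}(\omega)$.

A quadratic form in $\mathbf k$ contains only the angular harmonics $1$ and $e^{\pm2i\eta}$. The term of order $k^2$ therefore changes $j$ by at most one. For fixed $n\in\{0,1\}$ and $\Omega>0$, we can write
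$$\hat X((k,0),\Omega)e_n=\lambda_ne_n+k^2(\nu_0e_n+\nu_+e_{n+1}+\nu_-e_{n-1})+O(k^4).\tag{14}$$
We say that $X$ is at a *nondegenerate onset* if:

- **(G1)** $1-\hat X$ is invertible for all real $\mathbf k$ and $\operatorname{Im}\omega\ge0$, except at $(\mathbf k,\omega)=(0,\pm\Omega)$.
- **(G2)** $\lambda_n(\Omega)=1$, $\lambda_n'(\Omega)\neq0$, and $\lambda_j(\Omega)\ne1$ for $|j|\ne n$.
- **(G3)** $\gamma_0=-\operatorname{Im}[1/\lambda_n'(\Omega)]$ and $D=\operatorname{Im}[\nu_0/\lambda_n'(\Omega)]$ are positive.

The resonance is untuned for $n=0$. For $n=1$ it is OP-tuned, which corresponds to a patchy mode on the cortical sheet.

We move below onset by replacing $X$ with $(1-\delta)X$, and define
$$\xi=\sqrt{\frac{D}{\gamma_0\delta}},\qquad c_\pm=\frac{\nu_\pm}{1-\lambda_{n\pm1}(\Omega)},\qquad A=\frac{(n+1)N(\Omega)}{2\pi D|\lambda_n'(\Omega)|^2},$$
$$J=\begin{cases}2\operatorname{Im}c_+,&n=0,\\ (1+2\cos2\theta_{12})\operatorname{Im}c_+-\operatorname{Im}c_-,&n=1.\end{cases}$$

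### 5.2 Position of the Central Peak

**Theorem 3.** *Assume (G1)–(G3), and let $N$ be smooth and compactly supported, with $N(\Omega)>0$. For small $\delta>0$ the field is stable. The parts of $C$ that are even and odd in $\tau$ are*
$$C_{\rm even}=A\left[\cos(2n\theta_{12})K_0(d/\xi)\cos\Omega\tau+O(d^{-2})\right],\tag{15}$$
$$C_{\rm odd}=-A\Delta\left[J\xi^{-2}K_2(d/\xi)\sin\Omega\tau+O(d^{-4})\right],\tag{16}$$
*where $K_0$ and $K_2$ are modified Bessel functions. The error bounds hold with two $\tau$ derivatives, uniformly in $\delta$, the OPs, $d\ge1$, and $|\tau|\le1/\Omega$.*

*Given $m_1,m_2>0$, there is a $d_*$, independent of $\delta$, with the following property. If $d_*\le d\le m_1\xi$ and $|\cos2n\theta_{12}|\ge m_2$, then $C$ has exactly one critical point in $|\tau|\le1/\Omega$, at*
$$\tau_*=-\Delta\,\frac{J\xi^{-2}K_2(d/\xi)+O(d^{-4})}{\Omega\,K_0(d/\xi)\cos2n\theta_{12}}.\tag{17}$$
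*It is a maximum if $\cos2n\theta_{12}>0$ and a minimum otherwise.*

In this range $\xi^{-2}K_2(d/\xi)$ is comparable to $d^{-2}$. If $J$ is bounded away from zero and $d_*$ is large enough, the extremum is therefore at zero exactly for parallel and cocircular pairs.

*Proof.* **(i) Critical modes.** Take $\mathbf k=(k,0)$ and split $L^2(\mathbb P)$ into even and odd functions. The critical sectors are the even one if $n=0$, and both if $n=1$. In each of them, $1$ is a simple isolated eigenvalue of $\hat X(0,\Omega)$. Such an eigenvalue and its rank-one projection continue holomorphically in the parameters (Kato, 1976, Ch. VII). Call the eigenvalue $\Lambda(k^2,\omega)$.

By Eq. (14) and (G2), the equation $(1-\delta)\Lambda=1$ has a unique nearby root $\omega_k=\Omega_k-i\gamma$, and
$$\gamma=D(\xi^{-2}+k^2)+O\big((\delta+k^2)^2\big).\tag{18}$$
This root lies in the lower half plane. The neighborhood of $-\Omega$ is handled by conjugation. Elsewhere, (G1), compactness, and the decay of $\hat X$ as $|\mathbf k|+|\omega|\to\infty$ bound the inverse uniformly in small $\delta$. Stability follows.

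Normalize each eigenfunction $\Phi$ by fixing its component along the unperturbed one. At $\omega_k$, up to $O(k^2(k^2+\delta))$, first-order perturbation theory gives
$$\Phi=1+2c_+k^2\cos2\theta\qquad(n=0),$$
$$\Phi=\sqrt2\,[\cos2\theta+k^2(c_+\cos4\theta+c_-)],\qquad \Phi=\sqrt2\,[\sin2\theta+k^2c_+\sin4\theta]\qquad(n=1).$$
Put $P=\Phi(\theta_1)\overline{\Phi(\theta_2)}$. This is real at $k=0$. Summing over critical sectors and letting $k,\delta\to0$ yields
$$\sum P\to(n+1)\cos2n\theta_{12},\qquad \sum k^{-2}\operatorname{Im}P\to(n+1)J(\cos2\theta_1-\cos2\theta_2).\tag{19}$$
For $n=1$ we have used
$$\cos(4\theta_1-2\theta_2)-\cos(4\theta_2-2\theta_1)=(1+2\cos2\theta_{12})(\cos2\theta_1-\cos2\theta_2).$$

**(ii) Frequency integral.** Below, "smooth" includes smoothness in $(k^2,\delta)$ up to $k^2=0$ and $\delta=0$. In a critical sector, $\hat R=W/(\omega-\omega_k)$ near $\Omega$, where $W$ is holomorphic and has a smooth kernel by Eq. (5). At $\omega_k$ it has rank one, so $WW^*$ has kernel $mP$ there. The factor $m$ is smooth and equals $|\lambda_n'(\Omega)|^{-2}$ at $k=\delta=0$.

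It follows that $|\omega-\omega_k|^2(\hat R+\hat R^*+\hat R\hat R^*)$ is smooth for real $\omega$ near $\Omega$. At $\omega=\Omega_k$ it equals $mP$ plus $\gamma$ times a smooth kernel.

For a smooth compactly supported function $F$, which may depend smoothly on parameters,
$$\int\frac{F(\omega)\,d\omega}{(\omega-\Omega_k)^2+\gamma^2}=\frac\pi\gamma F(\Omega_k)+\text{a smooth function}.$$
Indeed, $\gamma/\pi$ times the integral is the Poisson extension of $F$. Its Fourier multiplier is $e^{-\gamma|t|}$, so it is smooth up to $\gamma=0$, where it equals $F$.

Frequencies away from $\pm\Omega$, and any noncritical sector, contribute smooth terms. Adding the conjugate contribution from $-\Omega$ gives, for small $k$,
$$\hat C(\mathbf k,\tau)=\sum\frac{mN(\Omega_k)}{\gamma}\left[\operatorname{Re}P\cos\Omega_k\tau+\operatorname{Im}P\sin\Omega_k\tau\right]+E,\tag{20}$$
with $E$ smooth. At $k=0$ the cross-spectrum is a real cosine series in $\theta_{12}$, so $\hat C$ is even in $\tau$. The odd part of $E$ is therefore $k^2$ times a smooth function.

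**(iii) Spatial integral.** We may insert a smooth radial cutoff to small $k$. To see this, note that the terms of $S$ linear in $X$ are Gaussian in $d$ and have smooth transforms. Every other term contains two factors $\hat X$, whose $\mathbf k$ derivatives are bounded and square integrable. Away from $\mathbf k=0$, all $\mathbf k$ derivatives of these terms are thus integrable, uniformly in $\delta$ and on the support of $N$. The cutoff error decays faster than any power of $d$.

Say that a function supported near $\mathbf k=0$ has *order $j\ge0$* if its $l$th derivatives are $O(k^{j-l})$ for every $l$, uniformly in $\delta$. Its inverse transform is then $O(d^{-2-j})$. This follows by estimating the region $k<1/d$ directly and integrating by parts on dyadic annuli outside it.

Now restore the direction $\eta$ of $\mathbf k$. For smooth $F$, Eq. (18) shows that
$$\frac{F(k^2,\delta,\eta)}{\gamma}-\frac{F(0,0,\eta)}{D(\xi^{-2}+k^2)}$$
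has order 0 after the cutoff. Hence, by Eqs (19) and (20), the even and odd parts of $\hat C$ are
$$2\pi A\,\frac{\cos2n\theta_{12}}{\xi^{-2}+k^2}\cos\Omega\tau,\qquad 2\pi AJ\,\frac{k^2[\cos2(\theta_1-\eta)-\cos2(\theta_2-\eta)]}{\xi^{-2}+k^2}\sin\Omega\tau,$$
with errors of orders 0 and 2, respectively. Removing the cutoff from these main terms again causes a rapidly decaying error, because their high derivatives are uniformly integrable away from $\mathbf k=0$.

The inverse transform of $2\pi/(\xi^{-2}+k^2)$ is $K_0(d/\xi)$. Multiplication by $k^2\cos2(\theta_j-\eta)$ turns this into $-\chi_j\xi^{-2}K_2(d/\xi)$, because $K_0''(z)-K_0'(z)/z=K_2(z)$. All the bounds hold with derivatives in $\tau$ and the OPs. The odd remainder vanishes where $\Delta=0$ by Theorem 1, so Lemma 1 extracts the factor $\Delta$ from it. This proves Eqs (15) and (16).

**(iv) The extremum.** In the stated range, $K_0(d/\xi)\ge K_0(m_1)$ and $\xi^{-2}K_2(d/\xi)=O(d^{-2})$. For large $d_*$, the sign of $C''$ is therefore opposite to that of $\cos2n\theta_{12}$ throughout $|\tau|\le1/\Omega$, and $C'$ changes sign there. The derivative of the even remainder vanishes at $\tau=0$, so it is $O(|\tau|d^{-2})$. The equation $C'(\tau_*)=0$ thus reads
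$$[K_0\cos2n\theta_{12}+O(d^{-2})]\tan\Omega\tau_*=-\Delta[J\xi^{-2}K_2+O(d^{-4})],$$
which gives Eq. (17). ∎

### 5.3 An Example

The hypotheses can be met with $J\not\equiv0$. We use oscillation through delayed inhibition (cf. Brunel and Hakim, 1999). Take $v_i=\infty$, $G_i<0$, and $f=e^{\cos2\theta}$. Take $f_i=1$ for $n=0$, or $f_i=1+4\cos2\theta$ for $n=1$.

Let $\Omega$ be the first positive frequency at which $\arg L=\pi$. It corresponds to about 50 Hz for $\alpha=80\ {\rm s^{-1}}$, $\beta=800\ {\rm s^{-1}}$, and $t_0=4.6$ ms. For $\omega>0$, $|L|$ decreases and $\arg L$ increases. Thus $1+gL$ has no real zero for $0\le g<g_c=1/|L(\Omega)|$, and by continuity in $g$ it has none in the upper half plane. At $g=g_c$ its only zeros with $\operatorname{Im}\omega\ge0$ are $\pm\Omega$.

At $G_m=0$ the eigenvalues of $\hat X$ are $-g_je^{-r_i^2k^2/2}L$, where $g_j\ge0$ is largest only for $|j|=n$. Choosing $g_n=g_c$ gives (G1)–(G3), with $\lambda_n'=L'/L$ at $\Omega$ and $D=\gamma_0r_i^2/2$. Since $\operatorname{Im}\lambda_n'\neq0$, the implicit function theorem lets us retune $(G_i,\Omega)$ to keep $\lambda_n(\Omega)=1$ for small $G_m>0$. The conditions persist by Eq. (18) and compactness.

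Expanding the Fourier transform to second order gives
$$\nu_\pm=-\frac\pi4L(\Omega)\int_0^\infty\ell^3e^{i\Omega\ell/v}w_\pm(\ell)\,d\ell,$$
where $w_\pm(\ell)$ is the coefficient of $e^{2i(n\pm1)\psi_1-2in\psi_2}$ in Eq. (1) at $d=\ell$. It is positive because $e^{t\cos2\psi}$ has positive Fourier coefficients for $t>0$. The integral therefore has positive imaginary part for large $v$. At $G_m=0$, both $-L(\Omega)$ and $1-\lambda_{n\pm1}(\Omega)$ are positive. Fixing a large $v$ and then a small $G_m$ gives $\operatorname{Im}c_\pm>0$. For $n=0$ this means $J>0$, so the cell that is better aligned with the joining line leads.

## 6. Binding by Zero-Lag Synchrony

An *assembly* is a set of cells at distinct positions in which every pair has zero lag. A simple regular $C^1$ contour is *bound* if its tangent cells form an assembly. For nonreciprocal connections, including the case $s=1$, these notions can be constrained for all stimuli at once.

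**Theorem 4.** *Let $s\ne1/2$. Consider a stable field with any stimulus, on the ideal cortex or on any OP map.*

*(a) If $p$ and $q$ have zero lag, $d>0$, and $h(p,q)\ne0$, then $\Delta=0$.*

*(b) If a contour is bound, then $\Delta=0$ for all pairs of its tangent cells. No condition on $h$ is needed.*

*Proof.* Equations (6), (7), and (10) give
$$-\frac{\omega^2Y}{\alpha\beta}=A_m\sin[\omega(t_0+d/v)]+A_i\sin[\omega(t_0+d/v_i)]+O(\omega^{-1}),$$
where
$$A_m=\rho(p)I(q)w(p,q)-\rho(q)I(p)w(q,p),\qquad A_i=[\rho(p)I(q)-\rho(q)I(p)]\,h(p,q).$$
The two delays are positive and distinct, so zero lag forces $A_m=A_i=0$. With $U=\log(I/\rho)$, the condition $A_m=0$ is
$$U(q)-U(p)=(2s-1)bd^2\Delta.\tag{21}$$
In (a), $A_i=0$ gives $U(p)=U(q)$, so $\Delta=0$. In (b), Eq. (21) gives $|U(q)-U(p)|\le2bd^2$. Thus $U$ has zero derivative along the contour and is constant on it. Again $\Delta=0$. ∎

**Theorem 5.** *Assume the hypotheses of Theorem 1 or those of Theorem 4.*

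*(a) Every bound contour is part of a line or a circle.*

*(b) In the setting of Theorem 4, assume also that $h$ never vanishes. If an assembly contains at least four different OPs, then its edges are all tangent to one circle or all normal to one circle.*

*Conversely, in a stable field on the ideal cortex, the tangent cells of a line or circle form an assembly whenever the stimulus is invariant under the isometries that preserve that curve. So do the normal cells.*

*Proof.* By Theorems 1 and 4, every pair concerned in (a) or (b) is parallel or cocircular. Cocircularity of cells $i$ and $j$ means
$$\theta_i+\theta_j\equiv2\varphi_{ij}\pmod\pi,\tag{22}$$
where $\varphi_{ij}$ is the direction of their joining line.

Take three cells with different OPs, so that Eq. (22) holds for each pair. Their positions are not collinear, since Eq. (22) would then give $\theta_2=\theta_3$. They therefore lie on a circle, whose tangents also satisfy Eq. (22). The offsets $\epsilon_j$ of the OPs from these tangents obey $\epsilon_i+\epsilon_j\equiv0$ for all three pairs. Hence they all equal $0$ or all equal $\pi/2$.

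Suppose a fourth cell is cocircular with these three. Regard the positions as complex numbers, and form the cross ratio
$$z=\frac{(x_4-x_1)(x_3-x_2)}{(x_4-x_2)(x_3-x_1)},\qquad 1-z=\frac{(x_2-x_1)(x_4-x_3)}{(x_4-x_2)(x_3-x_1)}.$$
By Eq. (22), both $z^2$ and $(1-z)^2$ are real. Their difference is $2z-1$, so $z$ is real and $x_4$ lies on the same circle. Its offset is $\epsilon_4\equiv-\epsilon_1\equiv\epsilon_1$.

Four cells with different OPs thus lie on one circle, with a common offset. Any further cell is parallel to at most one of them, so the same argument applies using three others. This proves (b). A contour that is not straight has infinitely many tangent directions, which proves (a).

For the converse, reflect in the perpendicular bisector of two points of the curve. This preserves the field and the stimulus and exchanges the two cells. Hence $S(p,q)=S(q,p)=\overline{S(p,q)}$. ∎

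Other smooth contours are nearly synchronous over short distances. Take two tangent cells a small arc length $\ell$ apart, with curvature $\kappa$ at the midpoint. Taylor expansion of the tangent and chord directions gives $\psi_{1,2}=\mp\kappa\ell/2+\kappa'\ell^2/12+O(\ell^3)$, and so
$$\Delta=\tfrac13\kappa\kappa'\ell^3+O(\ell^4).\tag{23}$$
The geometric factor in the lag is thus of third order in the separation, and it measures change of curvature.

## 7. Comparison Between Theory and Experiment

The zero-lag correlograms of Engel et al. (1990) that were modeled by Liu et al. (2018) involve sites of similar OP, which lie near the parallel branch of Theorem 1. For $n=1$, Eq. (15) gives central peaks for similar OPs and central troughs for orthogonal ones, as in the numerical results of Liu et al.

The cocircular branch includes cells whose OPs differ widely. Samonds et al. (2006) reported synchrony between differently tuned cells in cat V1 that were driven by cocircular contours. König et al. (1995) found systematic lags between unequally activated cells, in qualitative agreement with Eq. (21). Neither study was designed to test Eq. (9), and no fit to data is attempted here.

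A direct test would use spatially uniform noise and order each recorded pair so that $\Delta\ge0$. The odd part of the correlogram should vanish on the two lines $\psi_1=\pm\psi_2$ and grow linearly away from them, except at their crossings. The ordering matters, because the odd parts cancel when pairs are pooled in random order.

## 8. Summary and Conclusion

We have determined which cells have zero lag in a stable linear field with elongated Gaussian connections and unequal conduction speeds. The main results are:

(i) On the ideal cortex with uniform stimulus, zero lag occurs exactly for parallel and cocircular pairs, whether or not the connections are reciprocal. Over a compact range of positive distances, the norm of the quadrature spectrum on any band is comparable to $|\Delta|$.

(ii) The same estimate holds for individual pairs on a fine OP map, with an error proportional to its coverage error.

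(iii) Near an onset satisfying (G1)–(G3), the central extremum for distant cells within a fixed multiple of the correlation length is displaced according to Eq. (17).

(iv) With nonreciprocal connections, no choice of local gain and uncorrelated input binds a smooth contour other than a line or a circle.

The constant $c$ in Eq. (9) is not explicit, and Theorem 4 does not bound the size of the lags that it forces. Theorem 2 is asymptotic, whereas real hypercolumns are not much smaller than the range of the patchy connections. Arbitrary stimuli with exactly reciprocal connections, spatially correlated input, and nonlinear oscillations above onset remain to be treated.

## References

Bosking, W. H., Zhang, Y., Schofield, B., and Fitzpatrick, D. (1997). *J. Neurosci.* 17, 2112.

Bressloff, P. C., Cowan, J. D., Golubitsky, M., Thomas, P. J., and Wiener, M. C. (2001). *Phil. Trans. R. Soc. B* 356, 299.

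Brunel, N. and Hakim, V. (1999). *Neural Comput.* 11, 1621.

Colin de Verdière, Y. (2006). Mathematical models for passive imaging I: general background. arXiv:math-ph/0610043.

Engel, A. K., König, P., Gray, C. M., and Singer, W. (1990). *Eur. J. Neurosci.* 2, 588.

Gollo, L. L., Mirasso, C., Sporns, O., and Breakspear, M. (2014). *PLoS Comput. Biol.* 10, e1003548.

Gray, C. M., König, P., Engel, A. K., and Singer, W. (1989). *Nature* 338, 334.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

König, P., Engel, A. K., Roelfsema, P. R., and Singer, W. (1995). *Neural Comput.* 7, 469.

Li, Z. (1998). *Neural Comput.* 10, 903.

Liu, X., Sanz-Leon, P., and Robinson, P. A. (2018). Gamma-band correlations in primary visual cortex. arXiv:1811.08068.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Parent, P. and Zucker, S. W. (1989). *IEEE Trans. Pattern Anal. Mach. Intell.* 11, 823.

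Robinson, P. A. (2006). *Phys. Rev. E* 73, 041904.

Robinson, P. A. (2007). *Biol. Cybern.* 97, 317.

Samonds, J. M., Zhou, Z., Bernard, M. R., and Bonds, A. B. (2006). *J. Neurophysiol.* 95, 2602.

Shadlen, M. N. and Movshon, J. A. (1999). *Neuron* 24, 67.

Sigman, M., Cecchi, G. A., Gilbert, C. D., and Magnasco, M. O. (2001). *Proc. Natl. Acad. Sci. USA* 98, 1935.

Snieder, R. (2004). *Phys. Rev. E* 69, 046610.

Trousdale, J., Hu, Y., Shea-Brown, E., and Josić, K. (2012). *PLoS Comput. Biol.* 8, e1002408.

Vicente, R., Gollo, L. L., Mirasso, C. R., Fischer, I., and Pipa, G. (2008). *Proc. Natl. Acad. Sci. USA* 105, 17157.

Yen, S.-C. and Finkel, L. H. (1998). *Vision Res.* 38, 719.
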